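\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\pre}{\mathit{pred}}

\title{Short Proofs for the Optimal Longest Queue Length\\ in Saturated Torus Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents circulate on the rings of a directed torus with $n$ nodes, and in each
round every node divides two units of green time between its incoming links. We
work in the saturated model of Aliasgari, Englert and Morales-Ponce, which is
exact while every queue holds at least two agents. We give a short proof of their
main theorem: a centralized algorithm using $O(n\log n)$ time per round minimizes
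the longest queue within $\sigma n$ rounds, where $\sigma$ is the standard
deviation of the initial queue lengths. The proof reverses the vertical rings and
changes the queues across one cut per round. Next, we analyze a memoryless rule in
which a node sees only its four incident queues. It reaches the same optimum
within $2\sigma n+n$ rounds, and within $4\sigma n$ rounds if the mean queue
length is an integer, as in their setting. The latter implies their local bound
$O(\sigma C_{max}^2)$ when $C_{max}$ is the length of the longest conflict cycle.
When only cycles of maximum average count towards $C_{max}$, as in their
statement, we show that no algorithm meets that bound.
\end{abstract}

\section{Introduction}

When two streams of agents share a crossing, serving one of them delays the
other, and the delay spreads through the network. How short can the switches make
the longest queue, and how soon? Aliasgari, Englert and Morales-Ponce~\cite{AEM}
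ask this for a torus with $n$ nodes in which every agent stays on its own ring.
For saturated networks they bound the optimum from below by the average queue
length on any \emph{conflict cycle}. Their main theorem~\cite[Theorem~6.3]{AEM}
gives a centralized algorithm that spends $O(n\log n)$ time per round, reduces the
total deviation from the optimal length in each round until that length is
attained, and attains it in $O(\sigma n)$ rounds. Here $\sigma$ is the standard
deviation of the initial queue lengths. Their argument goes through a conflict
graph, a count of entry and exit vertices, conflict trees, and flooding in two
directions.

We prove all three assertions in the same saturated model without these
constructions (Theorem~\ref{thm:central}). Once the vertical rings are reversed, a
green time assignment is a change of node potentials and a conflict cycle is a
directed cycle. One threshold then supplies both a cut that makes progress and a
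cycle showing that the cut does no harm.

The same viewpoint handles the local algorithm of~\cite[Theorem~7.1]{AEM}. We
replace it by a single comparison at each node, with no identifiers and no memory,
and replace its case analysis by the choice of one extremal walk. When the mean
queue length is an integer, as in~\cite{AEM}, this rule also needs only
$O(\sigma n)$ rounds (Theorem~\ref{thm:local}). The bound $O(\sigma C_{max}^2)$
of~\cite{AEM} needs a correction, because $C_{max}$ has one meaning in the
statement and another in the proof. Our theorem implies the version in the proof.
The version in the statement is false (Proposition~\ref{prop:counter}). Our proofs
use no result of~\cite{AEM} or of the other papers cited.

\subsubsection*{Organization of the paper}

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:related} credits
earlier ideas. Section~\ref{sec:flows} describes the reversal, from which
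Section~\ref{sec:lower} reads off the lower bound. Sections~\ref{sec:central}
and~\ref{sec:local} treat the centralized and the local algorithm.
Section~\ref{sec:conclusion} lists open questions.

\section{Model}\label{sec:model}

The torus has $m\ge2$ horizontal and $m$ vertical rings, hence $n=m^2$ nodes and
$2n$ links. Each ring has a direction of traffic, which may be arbitrary. At round
$r$, link $e$ holds a queue of $w_e(r)$ agents and receives a green time
$g_e(r)\in\{0,1,2\}$. The green times of the two links entering a node add up
to~$2$. Then $\min(g_e(r),w_e(r))$ agents move from $e$ to the next link of its
ring. A deployment is \emph{saturated} if every queue holds at least two agents.
In that case
\begin{equation}\label{eq:law}
w_e(r+1)=w_e(r)-g_e(r)+g_{\pre(e)}(r),
\end{equation}
where $\pre(e)$ precedes $e$ on its ring. The \emph{saturated model}
of~\cite{AEM} applies~\eqref{eq:law} in every round. We adopt it throughout,
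except in Proposition~\ref{prop:floor}, which assumes saturation only at round~$0$.

Let $\mu$ and $\sigma$ be the mean and the standard deviation of the $2n$ numbers
$w_e(0)$. In~\cite{AEM} each ring carries $km$ agents, so $\mu$ is the integer
$k$. We do not assume this unless we say so. With $z^+=\max(z,0)$, the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\sum_e (w_e(0)-\mu)^+=\tfrac12\sum_e|w_e(0)-\mu|\le\sigma n .
\end{equation}

\noindent\textbf{Problem Statement:} Choose the green times so that, from some
round on, the longest queue is as short as possible.

\section{Related Work}\label{sec:related}

The closest work is~\cite{AEM}, to which the model, the lower bound and the
statement of Theorem~\ref{thm:central} are due. We know of no later proof of its
theorems.

Reweighting a digraph by node potentials is classical. That the least possible
maximum weight is determined by the maximum cycle mean follows from the theorem of
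\emph{Gallai}~\cite{Gallai} on feasible potentials; see also \emph{Karp}~\cite{Karp}
and \emph{Schneider} and \emph{Schneider}~\cite{SS91}. The same update moves
registers in the circuit retiming of \emph{Leiserson} and \emph{Saxe}~\cite{LS}.
Changing by one the potential of a set closed under reachability is the
cut-relabel step of \emph{Goldberg}~\cite{Goldberg}. There the target weight is
given. Here a bottleneck path stands in for it, so the optimum is never computed.

Our local rule is a synchronous, unit-step form of the one-sided operation that
\emph{Schulman} and \emph{Sinclair}~\cite{SchSin} use to analyze the $L_\infty$
balancing iteration of \emph{Osborne}~\cite{Osborne}. They treat real weights and
randomly ordered operations, and our analysis is different. The score in
Section~\ref{sec:local} was suggested by the backtracking strategy for tug-of-war
of \emph{Peres}, \emph{Schramm}, \emph{Sheffield} and \emph{Wilson}~\cite{PSSW}.
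Similar maxima over walks serve as potentials in gradient clock
synchronization~\cite{GCS}.

\section{Traffic Flows as Potentials}\label{sec:flows}

Let $D$ be the digraph obtained from the torus by reversing every vertical link.
Each link keeps its queue. From now on, the notation $e=(u,v)$ and the words
\emph{walk}, \emph{entering} and \emph{leaving} refer to $D$. Any node can be
reached from any other by a walk of fewer than $2m$ links, first along a
horizontal ring and then along a vertical one.

A green time assignment amounts to a number $s_v\in\{-1,0,1\}$ at each node $v$,
which gives time $1+s_v$ to the horizontal traffic and $1-s_v$ to the vertical
traffic. Our algorithms use only $s_v\in\{0,1\}$, and we say that $v$
\emph{shifts} when $s_v=1$. Put $p_v(r)=\sum_{j<r}s_v(j)$.

\begin{lemma}\label{lem:pot}
For every link $e=(u,v)$ we have $w_e(r+1)=w_e(r)+s_u(r)-s_v(r)$, and hence
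\begin{equation}\label{eq:pot}
w_e(r)=w_e(0)+p_u(r)-p_v(r).
\end{equation}
\end{lemma}

\begin{proof}
A horizontal link gains $1+s_u$ agents and loses $1+s_v$. On a vertical link the
traffic runs from $v$ to $u$, so it gains $1-s_v$ and loses $1-s_u$.
\end{proof}

A conflict path of~\cite{AEM} traverses links from end to end. At a node it either
continues along its ring, or turns between the two links that bring traffic to the
node, or turns between the two that take traffic away. Each turn exchanges moving
with the traffic and moving against it. So conflict paths are exactly the walks of
$D$, read forwards or backwards, and a \emph{conflict cycle} is a closed walk of
$D$ that repeats no link.

\section{Lower Bound}\label{sec:lower}

Define
\[
\phi=\max_C\Big\lceil\frac1{|C|}\sum_{e\in C}w_e(0)\Big\rceil ,
\]
where $C$ ranges over the conflict cycles. The rings are conflict cycles and
partition the links, so $\phi\ge\mu$.

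\begin{theorem}\label{thm:lower}
In the saturated model, the number of agents on each conflict cycle is constant
under every schedule. Consequently the longest queue is always at least $\phi$.
\end{theorem}

\begin{proof}
Sum~\eqref{eq:pot} around the cycle; the potentials cancel. Some queue on the
cycle is at least the average, and queue lengths are integers.
\end{proof}

\section{Minimizing the Longest Queue in Saturated Networks}\label{sec:central}

By Lemma~\ref{lem:pot}, shifting a set of nodes removes one agent from each link
entering the set, adds one to each link leaving it, and changes nothing else. We
choose a set that is entered by a longest queue and left only by short ones.

\begin{algo}[one round]\label{alg:central}\leavevmode
\begin{enumerate}
\item Choose a link $e=(u,v)$ with the longest queue, of length $M$.
\item Find the largest integer $t\le M$ for which some path from $v$ to $u$ has
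all its queues at least $t$.
\item If $t=M$, shift no node. Otherwise shift the set $S$ of nodes reachable from
$v$ along links with queues greater than $t$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:central}
Let $\omega(r)=\sum_e|w_e(r)-\phi|$. In the saturated model,
Algorithm~\ref{alg:central} takes $O(n\log n)$ time per round, and
$\omega(r+1)<\omega(r)$ whenever the longest queue at round $r$ exceeds $\phi$.
At every round $r\ge\sigma n$ the longest queue equals $\phi$, which is therefore
the optimum.
\end{theorem}

\begin{proof}
The number $t$ is one of the $2n$ queue lengths. Sorting them and doing a binary
search, with one graph search per test, finds it in $O(n\log n)$ time. One more
graph search finds $S$.

The path of step~2 and the link $e$ form a conflict cycle, whose average is at
most $\phi$ by Theorem~\ref{thm:lower}. If $t=M$, then $M\le\phi$ and nothing
changes. If $t<M$, the average exceeds $t$, so $t+1\le\phi$. A link leaving $S$
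holds at most $t$ agents, so it ends the round with at most $\phi$. No other queue
grows. Moreover $u\notin S$ by the maximality of $t$, so $e$ enters $S$ and loses
an agent.

Thus the integer $X(r)=\sum_e(w_e(r)-\phi)^+$ never increases, and it decreases
whenever it is positive. Since $\phi\ge\mu$, inequality~\eqref{eq:cs} gives
$X(0)\le\sigma n$, so $X(r)=0$ for $r\ge\sigma n$. Finally, $|z|=2z^+-z$ gives
$\omega(r)=2X(r)+2n(\phi-\mu)$, so $\omega$ decreases with $X$.
\end{proof}

This completes the proof of the main theorem. We add two observations about the
saturation hypothesis. First, the algorithm never lengthens the longest queue, and
each ring keeps its agents. Hence no queue falls below
\begin{equation}\label{eq:sat}
m\min_e w_e(0)-(m-1)\max_e w_e(0),
\end{equation}
and the run stays saturated whenever this number is at least $2$. Second, the same
proof can enforce saturation.

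\begin{proposition}\label{prop:floor}
Assume only that the initial deployment is saturated. Let $\phi^*$ be the least
longest queue among the deployments reachable by schedules that keep the network
saturated. In steps~2 and~3, allow a path also to cross backwards any link holding
exactly two agents, whatever the value of $t$. Then the network stays saturated,
and the conclusions of Theorem~\ref{thm:central} hold with $\phi^*$ in place of
$\phi$, the optimum being taken over such schedules.
\end{proposition}

\begin{proof}
No link with two agents enters $S$, so saturation is preserved. On the cycle formed
by $e$ and the path of step~2, the total of the forward queues minus the total of
the backward queues is invariant, by~\eqref{eq:pot}. The backward queues are now as
short as saturation permits. So in every deployment counted by $\phi^*$, the
forward queues total at least what they do now, and their present average is at
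most $\phi^*$. This gives $M\le\phi^*$ if $t=M$, and $t+1\le\phi^*$ otherwise.
Since $\phi^*\ge\mu$, the rest of the proof is unchanged.
\end{proof}

\section{Local Algorithm}\label{sec:local}

We return to the saturated model and let each node decide from its four incident
queues.

\begin{algo}[each node $v$, in each round]\label{alg:local}
Shift if the longest queue entering $v$ in $D$ is strictly longer than the longest
queue leaving $v$ in $D$. Otherwise set $s_v=0$.
\end{algo}

A queue $(u,v)$ grows only if $u$ shifts, and then it is shorter than some queue
entering $u$. So the longest queue never grows, and~\eqref{eq:sat} applies here
too.

For a walk $P$ ending at $v$, with $|P|\ge0$ links, define its \emph{surplus} at
round $r$ by
\[
x_r(P)=\sum_{e\in P}(w_e(0)-\phi)-p_v(r),
\]
counting links with multiplicity. The surplus drops by one when $v$ shifts and is
otherwise unchanged. Deleting a cycle from $P$ does not decrease it, so
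$x_r(P)\le X(0)\le\sigma n$. By~\eqref{eq:pot}, appending a link $e$ gives
\begin{equation}\label{eq:append}
x_r(Pe)=x_r(P)+w_e(r)-\phi .
\end{equation}

\begin{lemma}\label{lem:witness}
If $e=(u,v)$ has $w_e(r)>\phi$, then some walk $P$ ending at $u$ has
$x_r(P)\ge0$, and hence $x_r(Pe)>0$.
\end{lemma}

\begin{proof}
For $r=0$ take the empty walk at $u$. Suppose the lemma holds at round $r$ and
$w_e(r+1)>\phi$. If $u$ does not shift at round $r$, then $w_e(r)>\phi$, and the
walk from round $r$ still serves. If $u$ shifts, some link $f$ entering $u$ has
$w_f(r)\ge w_e(r)+1\ge w_e(r+1)>\phi$. By induction, a walk ending with $f$ has
surplus at least $1$ at round $r$, and so at least $0$ at round $r+1$.
\end{proof}

Call a walk \emph{live} if one of its prefixes, possibly the whole walk, has
positive surplus. The \emph{score} of a walk is $2x_r(P)-|P|$, an integer that is
at most $2\sigma n$. Scores never rise, and a walk live at round $r+1$ was live at
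round $r$. While live walks exist, let $\Phi(r)$ be their highest score.

\begin{lemma}\label{lem:score}
If a live walk exists at round $r+1$, then $\Phi(r+1)\le\Phi(r)-1$.
\end{lemma}

\begin{proof}
Let $P$ be any live walk of highest score at round $r$, and let $v$ be its last
node. It suffices to show that $v$ shifts, since this lowers the score of $P$.
By~\eqref{eq:append}, appending a link $e$ to a walk raises its score if
$w_e(r)>\phi$ and lowers it otherwise.

For every link $e$ leaving $v$, the walk $Pe$ is live, so maximality gives
$w_e(r)\le\phi$. Empty walks are not live, so we can write $P=Qf$. If $Q$ is live,
maximality gives $w_f(r)>\phi$. If it is not, then $x_r(Q)\le0<x_r(P)$, and again
$w_f(r)>\phi$. As $f$ enters $v$, the node $v$ shifts.
\end{proof}

\begin{theorem}\label{thm:local}
In the saturated model, under Algorithm~\ref{alg:local} the longest queue equals
$\phi$ at every round $r\ge2\sigma n+n$. If $\mu$ is an integer, it equals $\phi$
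at every round $r\ge4\sigma n$.
\end{theorem}

\begin{proof}
Suppose some queue exceeds $\phi$ at round $r$. By Lemma~\ref{lem:witness} there
is a walk of positive surplus; let $P$ be a shortest one. By
Lemma~\ref{lem:score},
\[
-|P|<\Phi(r)\le2\sigma n-r,\qquad\text{so}\qquad r<2\sigma n+|P| .
\]
Since $P$ is shortest, it contains no cycle. Thus $|P|<n$, which proves the first
claim.

For the second claim we show that $|P|\le2\sigma n$ when $\mu$ is an integer. If
$\phi\ge\mu+1$, then~\eqref{eq:cs} gives $0<x_r(P)\le\sigma n-|P|$. If $\phi=\mu$,
then by Theorem~\ref{thm:central} some schedule makes every queue equal to $\phi$.
Applying~\eqref{eq:pot} to that schedule shows that $\sum_{e\in P}(w_e(0)-\phi)$
depends only on the two ends of $P$. Hence $|P|<2m$. As $P$ has positive surplus,
some initial queue is above $\mu$, and so another is below it. Therefore
$\sigma^2\ge1/n$, that is, $m\le\sigma n$.
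\end{proof}

In the proof of~\cite[Theorem~7.1]{AEM}, $C_{max}$ is the length of the longest
conflict cycle. Rings are conflict cycles, so $C_{max}^2\ge n$. In the setting of
that paper, Theorem~\ref{thm:local} therefore gives at most $4\sigma C_{max}^2$
rounds. In the statement of that theorem, $C_{max}$ is instead the length of the
longest conflict cycle \emph{of maximum average}. With this meaning the bound
cannot hold.

\begin{proposition}\label{prop:counter}
For every even $m\ge4$, the torus with alternating ring directions has a saturated
deployment, with equally many agents on all rings, such that $\sigma=20$, every
conflict cycle of maximum average has length $4$, and every schedule needs at least
$15m/2$ rounds to reach the optimum.
\end{proposition}

\begin{proof}
Put $k+20m$ agents on one link $e$, put $k-20m$ on the next link of its ring, and
put $k$ on every other link. Choose $k$ so large that~\eqref{eq:sat} is at
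least~$2$. Then $\sigma^2=2(20m)^2/(2n)=400$. The ring directions of $D$ alternate
too. So $D$ has no cycle shorter than $4$, and one of the two grid squares bordered
by $e$ is a cycle of $D$. This cycle has average $k+5m$, no cycle of length $4$ has
more, and every longer conflict cycle has average at most $k+4m$. Hence
$\phi=k+5m$. The queue on $e$ must lose $15m$ agents, and it loses at most two per
round.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

After the vertical rings are reversed, the saturated queue problem becomes a
problem about node potentials. One cut per round solves it centrally, and one
comparison per node solves it locally. Two questions remain. The worst-case number
of rounds of an optimal schedule lies between $\Omega(\sigma\sqrt n)$, by
Proposition~\ref{prop:counter}, and $O(\sigma n)$, and we have not determined it.
We also do not know whether a comparably simple local rule can enforce saturation,
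as the centralized algorithm does in Proposition~\ref{prop:floor}.

\end{document}
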